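# Time-consistent set-valued risk measures and robust multiobjective problems: a classification under law invariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the convex risk measures with values in lower subsets of $\mathbb R^d$ that Hitaj, Mastrogiacomo, Rocca and Tarsia link to set-robust multiobjective problems. Throughout, the risk measure is law invariant on an atomless space, equals $-\mathbb R^d_+$ at zero, and assesses no single objective by its worst case. We prove that those satisfying Bellman's recursion correspond one-to-one to *risk aversion fields*: sublinear, integrable, matrix-valued functions $V$ of the weight vector $w$ with $0\le V(w)\le\gamma\operatorname{diag}(w)$ for some $\gamma$. For $d=1$ these give the entropic risk measures, while for $d\ge2$ the class is infinite-dimensional. Minimizing any of them is equivalent to a set-valued expected value problem.

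We then determine which of them are penalized robust counterparts over vectors of probability measures. Finally, we show that mere preservation of the set order over time forces the recursion when $d\le2$, and also for robust counterparts with no risk-neutral objective, but not in general.

**AMS subject classification:** 91G70, 49J53, 90C29, 26E25

**Keywords:** set-valued risk measures, multiobjective optimization, time consistency, law invariance, robustness

## 1 Introduction

Let a decision $\mathbf x\in\mathcal X$ produce a vector $\psi(\mathbf x)$ of $d$ uncertain financial positions. In the set approach to robustness one solves, with respect to set inclusion,

$$\text{minimize }\ \mathbf R(\psi(\mathbf x))\qquad\text{s.t. }\mathbf x\in\mathcal X, \tag{1}$$

where $\mathbf R$ is a set-valued risk measure. The leading example is a *robust counterpart*

$$\mathbf R(\mathbf X)=\operatorname{cl}\Big(\operatorname{co}\big\{(\mathbb E_{\mathbb Q_i}[-X_i]-\alpha_i)_{i\le d}:(\mathbb Q,\alpha)\in\mathcal A\big\}-\mathbb R^d_+\Big). \tag{2}$$

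Here $\mathcal A$ is a nonempty set of pairs, each consisting of a vector $\mathbb Q$ of probability measures $\mathbb Q_i\ll\mathbb P$ and a penalty $\alpha\in\mathbb R^d_+$. Hitaj et al. (2025) treat the case $\alpha=0$, place it in a class of convex set-valued risk measures, and seek to reduce (1) to an expected value problem. Their reduction concerns one solution at a time, with distributions that depend on that solution.

This leaves two questions. For which $\mathbf R$ is the entire order in (1) the order of an expected value problem? For which $\mathbf R$ can the risk be computed by backward recursion when information arrives in stages?

For one objective and a law invariant risk measure the answer is rigid: the only time-consistent choices are the entropic risk measures and their limiting cases (Kupper and Schachermayer, 2009). For several objectives there are two evident candidates. One can apply entropic risk to each component, in the spirit of the componentwise approach of Mastrogiacomo et al. (2025), or to each weighted sum. In the first case the measures $\mathbb Q_i$ are unrelated, and in the second they coincide. Neither uses the distinctive feature of (2), namely measures that are different but coupled.

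We show that many other recursive risk measures exist, and we find all of them under three standing conditions: law invariance, the normalization $\mathbf R(0)=-\mathbb R^d_+$, and the exclusion of the essential supremum for each single objective.

*Classification (Theorems 7 and 12).* A risk measure is recursive if and only if its support function is

$$w\longmapsto\min_{u\in\mathbb R^d}\big\{\langle w,u\rangle+\mathbb E[f_w(-\mathbf X-u)]\big\},$$

where $\nabla^2f_w=V(\nabla f_w)$, $f_w(0)=0$ and $\nabla f_w(0)=w$, for a unique risk aversion field $V$. Problem (1) is then a set-valued expected value problem.

*Link with robustness (Theorem 14).* Such a risk measure has the form (2) if and only if $(w,y)\mapsto\sum_{i,j}V_{ij}(w)y_iy_j/(w_iw_j)$ is convex.

*Time consistency (Proposition 9 and Theorem 17).* The set order is preserved over time exactly when it is an order by expected values. This weaker property already implies the recursion if $d\le2$, or if $\mathbf R$ has the form (2) and no objective is risk neutral. Subsection 5.3 shows that the implication can fail otherwise. We do not classify those exceptions.

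The closest multivariate results concern other objects. Hoffmann et al. (2018) characterize consistent law invariant *real-valued* risk measures of random vectors, and Whitmeyer (2026) characterizes real-valued certainty equivalents that are additive over independent vectors. Ararat and Feinstein (2024) prove that convex lower semicontinuous *vector-valued* risk measures act componentwise. In the set-valued framework of Hamel and Heyde (2010), whose convexity axiom is the opposite inclusion and which we do not cover, Feinstein and Rudloff (2015) characterize the recursion by duality and verify it for componentwise entropic risk. Cialenco and Kováčová (2024) prove Bellman principles for vector-valued robust control. We know of no published classification for the present class.

Several of our tools have known sources. The formula above is a multivariate optimized certainty equivalent (Ben-Tal and Teboulle, 2007; Kaakaï et al., 2022). The separation argument in Proposition 9 follows Dubra et al. (2004). Updating the weights over time is the moving scalarization of Kováčová and Rudloff (2021). The convexity of $V$ and Lemma 6 parallel nonnegative cross-curvature in optimal transport (Figalli et al., 2011; Khan and Zhang, 2020), although here $V$ may be singular and nonsmooth.

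Section 2 fixes the setting and constructs a risk measure from a field. Section 3 proves the converse. Section 4 treats robust counterparts and time consistency, and Section 5 gives examples.

## 2 Recursive set-valued risk measures

### 2.1 Basic notions and definitions

Let $(\Omega,\mathcal F,\mathbb P)$ be atomless. We write $\mathbb R^d_{++}=(0,\infty)^d$, $\mathbf 1=(1,\dots,1)$, and $\Delta$ for the unit simplex. Products and quotients of vectors are componentwise. Symmetric matrices are ordered as quadratic forms. The set of compactly supported laws on $\mathbb R^d$ is $\mathcal P$. We put

$$\mu f=\int f\,d\mu,\qquad \mu_p=p\mu+(1-p)\delta_0,\qquad T_yf=f(\cdot+y)-f(y).$$

**Definition 1** *A* risk measure *is a map $\mathbf R$ from $L^\infty_d$ to the nonempty closed convex sets $D=D-\mathbb R^d_+$ such that:*

- **(N)** $\mathbf R(0)=-\mathbb R^d_+$;
- **(T)** $\mathbf R(\mathbf X+u)=\mathbf R(\mathbf X)-u$ *for $u\in\mathbb R^d$;*
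- **(M)** $\mathbf X\le\mathbf Y$ *implies* $\mathbf R(\mathbf Y)\subseteq\mathbf R(\mathbf X)$;
- **(CVX)** $\mathbf R(\lambda\mathbf X+(1-\lambda)\mathbf Y)\subseteq\lambda\mathbf R(\mathbf X)+(1-\lambda)\mathbf R(\mathbf Y)$ *for $\lambda\in(0,1)$;*
- **(LI)** $\mathbf R(\mathbf X)$ *depends only on the law of $\mathbf X$.*

This is Definition 15 of Hitaj et al. (2025) for $M=\mathbb R^d$, with equality in (N) and with (LI) added. On these sets their $u$-type order is inclusion.

We work with the loss $L=-\mathbf X$. If $L$ has law $\mu$, we write $\mathbf R(\mu)$ for $\mathbf R(\mathbf X)$, and $\mu\preceq\nu$ means $\mathbf R(\mu)\subseteq\mathbf R(\nu)$. Thus $z\in\mathbf R(\mu)$ if and only if $\delta_z\preceq\mu$. Set

$$h(w,L)=h(w,\mu)=\sup_{z\in\mathbf R(\mu)}\langle w,z\rangle,\qquad w\in\mathbb R^d_+.$$

Each $\mathbf R(\mu)$ lies between two translates of $-\mathbb R^d_+$. Hence $h(\cdot,\mu)$ is finite, sublinear and continuous (Rockafellar, 1970, Theorem 10.2), and the supremum is attained for $w\in\mathbb R^d_{++}$. As a function of $L$, $h$ is convex, nondecreasing and Lipschitz.

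By (T) and (M), $h(e_i,L)$ depends only on $L_i$. We denote it by $\rho_i(L_i)$. Then

$$\mu\preceq\delta_{(\rho_1(L_1),\dots,\rho_d(L_d))}. \tag{3}$$

**Assumption 2** *For each $i$ there is an event $A$ with $\mathbb P(A)>0$ and $\rho_i(1_A)<1$.*

This says that no $\rho_i$ is the essential supremum, because $\rho_i(1_A)=1$ implies $\rho_i(t1_A)=t$ for all $t\ge0$.

**Definition 3** *A risk measure is* time consistent *if $\mu\preceq\nu$ implies*

$$p\mu+(1-p)\eta\preceq p\nu+(1-p)\eta\qquad(\eta\in\mathcal P,\ 0<p<1).$$

*It is* recursive *if, for every finite mixture of laws in $\mathcal P$,*

$$\mathbf R\Big(\sum_jp_j\mu^j\Big)=\operatorname{cl}\operatorname{co}\bigcup_{z_j\in\mathbf R(\mu^j)}\mathbf R\Big(\sum_jp_j\delta_{z_j}\Big). \tag{4}$$

Think of $\mu^j$ as the conditional law of the loss after a first observation. Then (4) is Bellman's recursion, the analogue for lower sets of the one in Feinstein and Rudloff (2015). Its right side is the minimal extension of $\mathbf R$ to random sets in the sense of Molchanov and Mühlemann (2021). A recursive risk measure is clearly time consistent.

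*Regular functions.* Call a convex $G\in C^2(\mathbb R^n)$ *regular* if $N=\ker\nabla^2G(x)$ does not depend on $x$. Up to a linear term, $G$ is then a function on $N^\perp$ with positive definite Hessian. The following facts come from Legendre duality (Rockafellar, 1970, Section 26).

- The range of $\nabla G$ is convex and open in $\nabla G(0)+N^\perp$. For $v$ in this range, $G-\langle v,\cdot\rangle$ is invariant under $N$ and coercive on $N^\perp$.
- The conjugate $G^*$ is $C^2$ on this range. At $\nabla G(x)$, its second derivative in a direction $\xi\in N^\perp$ is $\sup_\eta\{2\langle\xi,\eta\rangle-\langle\nabla^2G(x)\eta,\eta\rangle\}$.
- Along a segment running to the relative boundary of the range, the derivative of $G^*$ tends to $+\infty$.

### 2.2 The risk measure of a risk aversion field

**Definition 4** *A* risk aversion field *is a map $V$ from $\mathbb R^d_{++}$ to the symmetric $d\times d$ matrices such that:*

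- **(V1)** $V(tw)=tV(w)$ *for $t>0$, and* $V(w+w')\le V(w)+V(w')$;
- **(V2)** $0\le V(w)\le\gamma\operatorname{diag}(w)$ *for some $\gamma>0$ and all $w$;*
- **(V3)** *for each $w$ there is a $C^2$ function $f$ near $0$ with $\nabla f(0)=w$ and $\nabla^2f=V(\nabla f)$.*

By (V1), $V$ is locally Lipschitz. Condition (V3) is local integrability. For $V$ of class $C^1$, it says by Frobenius' theorem that $\sum_lV_{lk}\partial_lV_{ij}$ is symmetric in $j,k$. We first show that the local solutions are global.

**Lemma 5** *Let $V$ be a risk aversion field and $w\in\mathbb R^d_{++}$. There is a unique $f_w\in C^2(\mathbb R^d)$ with gradient in $\mathbb R^d_{++}$ and*

$$\nabla^2f_w=V(\nabla f_w),\qquad f_w(0)=0,\qquad\nabla f_w(0)=w.$$

*It is regular, $f_{tw}=tf_w$ for $t>0$, and*

$$T_yf_w=f_{\nabla f_w(y)}\qquad(y\in\mathbb R^d). \tag{5}$$

**Proof.** For any solution $f$, the curve $v(t)=\nabla f(tx)$ solves $\dot v=V(v)x$. This gives local and global uniqueness. Homogeneity and (5) follow once existence is known.

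Let $f$ be a local solution with $\nabla f(0)=y$, and let $V(y)n=0$. Uniqueness gives $\nabla f(tn)=y$, and then $\nabla f(x+tn)=\nabla f(x)$ for small $x,t$. So $\ker\nabla^2f(x)\supseteq\ker V(y)$, with equality near $0$ because rank is lower semicontinuous. Write $V^+$ for the inverse of $V$ on its range. The inverse function theorem and the Legendre transform of $f$ give:

$(*)$ near $y$ in the affine space $y+\operatorname{ran}V(y)$, the range of $V$ is constant and $V^+$ is a Hessian.

Put $S=\operatorname{ran}V(w)$. If $S=\{0\}$, take $f_w=\langle w,\cdot\rangle$. Otherwise let $\Lambda$ consist of the $y\in(w+S)\cap\mathbb R^d_{++}$ such that $\operatorname{ran}V=S$ on $[w,y]$. By $(*)$, $\Lambda$ is open in $w+S$. It is star-shaped, so $V^+=\nabla^2\Phi$ on $\Lambda$ for some $\Phi$ with $\Phi(w)=0$ and $\nabla\Phi(w)=0$.

Consider a maximal ray $y_t=w+t\xi$, $0\le t<t^*$, in $\Lambda$. We claim that $\int_0^{t^*}\langle V^+(y_t)\xi,\xi\rangle\,dt=\infty$. By Cauchy–Schwarz,

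$$\langle V^+(y_t)\xi,\xi\rangle\,\langle V(y_t)n,n\rangle\ge\langle\xi,n\rangle^2\qquad(n\in\mathbb R^d).$$

For $n=e_i$, (V2) bounds the integrand below by $\xi_i^2/(\gamma(w_i+t\xi_i))$. This proves the claim if $t^*=\infty$ or if the ray ends on the boundary of the orthant. In the remaining case $y_{t^*}\in\mathbb R^d_{++}\setminus\Lambda$, and $(*)$ shows that $\xi\notin\operatorname{ran}V(y_{t^*})$. Choose $n\in\ker V(y_{t^*})$ with $\langle\xi,n\rangle=1$. Since $V$ is locally Lipschitz, the integrand is at least $c/(t^*-t)$ with $c>0$. The claim follows.

The radial derivative of $\Phi$ therefore increases to $+\infty$ on every ray. By openness of $\Lambda$ and compactness of the set of directions, $\nabla\Phi:\Lambda\to S$ is proper. A proper local diffeomorphism from a connected set to $S$ is a covering, hence a diffeomorphism. Given $x$, let $y\in\Lambda$ be the point at which $\nabla\Phi$ equals the projection of $x$ onto $S$, and set $f_w(x)=\langle x,y\rangle-\Phi(y)$. Then $\nabla f_w(x)=y$ and $\nabla^2f_w(x)=V(y)$, whose kernel is $S^\perp$. ■

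The next lemma turns inequalities for $V$ into inequalities for $f_w$.

**Lemma 6** *Let $V$ be a risk aversion field, let $G$ be regular on $\mathbb R^n$, and let $B:\mathbb R^n\to\mathbb R^d$ be linear. Suppose that*

$$\nabla^2G(x)\ge B^\top V(y)B\quad\text{whenever }\nabla G(x)=B^\top y,\ y\in\mathbb R^d_{++}.$$

*If $\nabla G(z)=B^\top w$ with $w\in\mathbb R^d_{++}$, then $G(x)\ge G(z)+f_w(B(x-z))$ for all $x$.*

**Proof.** We may take $z=0$ and $G(0)=0$. Fix $y$ in the range of $\nabla f_w$ and put $y_t=w+t(y-w)$ for $0\le t\le1$. If $n\in N=\ker\nabla^2G$, then $Bn\in\ker V(w)$, which is orthogonal to $y-w$. Hence $B^\top(y-w)\in N^\perp$, and $B^\top y_t$ lies in the range of $\nabla G$ for small $t$.

Set $a(t)=G^*(B^\top y_t)$ and $b(t)=f_w^*(y_t)$. Both vanish at $0$ together with their derivatives. As long as $B^\top y_t$ stays in the range of $\nabla G$,

$$a''(t)\le\sup_\eta\{2\langle y-w,B\eta\rangle-\langle V(y_t)B\eta,B\eta\rangle\}\le b''(t).$$

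Thus $a'\le b'$ remains bounded above, so the segment cannot leave that range. We obtain $G^*(B^\top y)\le f_w^*(y)$. Taking $y=\nabla f_w(Bx)$ gives

$$f_w(Bx)=\langle y,Bx\rangle-f_w^*(y)\le\langle B^\top y,x\rangle-G^*(B^\top y)\le G(x).\qquad■$$

**Theorem 7** *For every risk aversion field $V$ there is a risk measure $\mathbf R_V$ with*

$$h(w,L)=\min_{u\in\mathbb R^d}\big\{\langle w,u\rangle+\mathbb E[f_w(L-u)]\big\},\qquad w\in\mathbb R^d_{++}. \tag{6}$$

*It satisfies Assumption 2 and is recursive. Moreover:*

- **(a)** *$\mu\preceq\nu$ if and only if $\mu f_w\le\nu f_w$ for all $w\in\mathbb R^d_{++}$;*
- **(b)** *$h(w,\mu_p)/p\to\mu f_w$ as $p\downarrow0$. In particular, $\mathbf R_V$ determines $V$.*

**Proof.** Define $h$ by (6). The minimum exists by regularity, and $h$ is positively homogeneous in $w$.

To prove subadditivity, let $w=a+a'$ with $a,a'\in\mathbb R^d_{++}$, and let $u,u'\in\mathbb R^d$. The function $G=f_a(\cdot-u)+f_{a'}(\cdot-u')$ is regular, and $\nabla^2G\ge V(\nabla G)$ by (V1). Also, $G-\langle w,\cdot\rangle$ is invariant under $\ker V(a)\cap\ker V(a')$ and coercive on its orthogonal complement. So $\nabla G(z)=w$ for some $z$. By Lemma 6,

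$$G(x)\ge G(z)+f_w(x-z)\ge\langle a,z-u\rangle+\langle a',z-u'\rangle+f_w(x-z).$$

Taking expectations at $x=L$ and minimizing over $u,u'$ gives $h(a,L)+h(a',L)\ge h(w,L)$.

Hence $h(\cdot,L)$ is the support function on $\mathbb R^d_{++}$ of a closed convex lower set. Properties (N), (T), (M) and (LI) follow from (6). So does (CVX), because $h$ is convex in $L$ and a sum of two closed sets that are bounded above is closed. Lemma 6 and (V2) give $f_w(x)\le\sum_iw_i(e^{\gamma x_i}-1)/\gamma$. Thus $\rho_i(1_A)\le\mathbb P(A)(e^\gamma-1)/\gamma$, and Assumption 2 holds.

Now fix $g=f_w(\cdot-u)$ and $\nu\in\mathcal P$. For $z\in\mathbf R_V(\nu)$, (5) and (6) give

$$\nu g-g(z)\ge h(\nabla g(z),\nu)-\langle\nabla g(z),z\rangle\ge0. \tag{7}$$

Next put $v=\nu(\nabla g)$. The range of $\nabla g$ is convex, so $v=\nabla g(y)$ for some $y$, and $g=g(y)+f_v(\cdot-y)$. The point $y$ satisfies the first-order condition in (6) for $(v,\nu)$, whence $h(v,\nu)=\langle v,y\rangle+\nu g-g(y)$. If $z$ maximizes $\langle v,\cdot\rangle$ on $\mathbf R_V(\nu)$, convexity of $g$ yields

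$$g(z-s)\ge\nu g-\langle\nu(\nabla g),s\rangle\qquad(s\in\mathbb R^d). \tag{8}$$

In particular $\nu g=\max_{\mathbf R_V(\nu)}g$. This proves "only if" in (a). The converse follows from (5) and (6).

Let $\mu=\sum_jp_j\mu^j$. By (6) and (7), the right side of (4) is contained in the left. Conversely, choose $u$ optimal in (6) for $(w,\mu)$, so that $\mu(\nabla g)=w$. Choose $z_j\in\mathbf R_V(\mu^j)$ as in (8). For every $s$,

$$\langle w,u+s\rangle+\sum_jp_jg(z_j-s)\ge\langle w,u\rangle+\mu g=h(w,\mu).$$

Thus $h(w,\sum_jp_j\delta_{z_j})\ge h(w,\mu)$, which proves (4).

For (b), the choice $u=0$ gives $h(w,\mu_p)\le p\,\mu f_w$. The minimizer $u_p\in\operatorname{ran}V(w)$ for $(w,\mu_p)$ tends to $0$, the unique minimizer there when $p=0$. Since $f_w(-u_p)\ge-\langle w,u_p\rangle$,

$$h(w,\mu_p)/p\ge\langle w,u_p\rangle+\mu f_w(\cdot-u_p)\longrightarrow\mu f_w.\qquad■$$

**Remark 8** By (b), $w\mapsto f_w(x)$ is sublinear. It is therefore the support function of a closed convex lower set $\Gamma(x)$, a set-valued loss. Let $\mathbb E[\Gamma(L)]$ be its set-valued expectation, that is, the closed convex lower set with support function $w\mapsto\mathbb E[f_w(L)]$. By (a), problem (1) for $\mathbf R_V$ and the problem

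$$\text{minimize }\ \mathbb E\big[\Gamma(-\psi(\mathbf x))\big]\qquad\text{s.t. }\mathbf x\in\mathcal X$$

induce the same preorder on $\mathcal X$, for every $\psi:\mathcal X\to L^\infty_d$.

## 3 Classification

### 3.1 Time consistency and expected values

**Proposition 9** *Under Assumption 2, $\mathbf R$ is time consistent if and only if there is a family $\mathcal U$ of continuous functions such that*

$$\mu\preceq\nu\iff\mu f\le\nu f\ \text{ for all }f\in\mathcal U. \tag{9}$$

*In that case $\rho_i(\xi)=\gamma_i^{-1}\log\mathbb E[e^{\gamma_i\xi}]$ with $0\le\gamma_i<\infty$, where $\gamma_i=0$ means the expectation. Moreover, $\mathcal U$ can be chosen as a convex cone of nondecreasing convex $C^1$ functions, closed under pointwise limits and under every $T_y$. For $\gamma>\max_i\gamma_i$, its members with $f(0)=0$ and $\nabla f(0)=w$ satisfy*

$$\langle w,x\rangle\le f(x)\le\sum_iw_i\frac{e^{\gamma x_i}-1}{\gamma}. \tag{10}$$

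**Proof.** Clearly (9) implies time consistency. Assume now that $\mathbf R$ is time consistent.

*Step 1: continuity.* Let $\xi$ be a bounded scalar loss. By (3), the law of $\xi e_i$ lies below the Dirac mass at $\rho_i(\xi)e_i$. It lies above Dirac masses whose $i$-th coordinates approach $\rho_i(\xi)$. So the value of $\rho_i$ at a mixture is unchanged when the law of $\xi$ is replaced by $\delta_{\rho_i(\xi)}$.

Consequently $r(p,t)=\rho_i(p\delta_t+(1-p)\delta_0)$ satisfies $r(pq,t)=r(p,r(q,t))$. Assumption 2 gives $p>0$ with $c=r(p,1)<1$. Convexity and translativity give $r(p,t)\le\max\{ct,t-1+c\}$ for $t\ge0$. Hence $r(p^n,t)\to0$, and so $\limsup\rho_i(\xi_n)\le0$ whenever $\xi_n\to0$ boundedly in probability. For $w\in\Delta$ and $0<\lambda<1$, convexity also gives

$$h(w,L')\le h(w,L)+2\lambda\|L\|_\infty+\lambda\max_i\rho_i\big((L_i'-L_i)/\lambda\big).$$

Using this in both directions shows that $h(w,\cdot)$ is continuous under bounded convergence in probability, uniformly in $w\in\Delta$.

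*Step 2: separation.* Work first with finitely supported laws. By time consistency and transitivity,

$$C=\{t(\nu-\mu):t\ge0,\ \mu\preceq\nu\}$$

is a convex cone in the space of finitely supported signed measures of mass zero.

We claim that $\nu-\mu\in C$ implies $\mu\preceq\nu$. Suppose $\nu-\mu=t(\nu'-\mu')$ with $t>0$ and $\mu'\preceq\nu'$. Put $s=t/(n+t)$ and

$$\eta^k=(1-s)\big(\mu+\tfrac kn(\nu-\mu)\big)+s\mu',\qquad 0\le k\le n.$$

Replacing $\mu'$ by $\nu'$ turns $\eta^k$ into $\eta^{k+1}$. Hence $\eta^0\preceq\eta^n$, and the claim follows from Step 1 as $n\to\infty$.

Let $\mathcal U$ be the set of all $f:\mathbb R^d\to\mathbb R$ with $\sigma f\ge0$ for every $\sigma\in C$. For each $x$ and small $p\ge0$, Step 1 gives $\delta_{-\mathbf 1}\preceq(\delta_x)_p\preceq\delta_{\mathbf 1}$. So $e=\delta_{\mathbf 1}-\delta_{-\mathbf 1}$ is an algebraic interior point of $C$. If $\mu f\le\nu f$ on $\mathcal U$, the Hahn–Banach theorem gives $\nu-\mu+\varepsilon e\in C$ for all $\varepsilon>0$. By the claim,

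$$\frac{\mu+\varepsilon\delta_{-\mathbf 1}}{1+\varepsilon}\preceq\frac{\nu+\varepsilon\delta_{\mathbf 1}}{1+\varepsilon}.$$

Letting $\varepsilon\to0$ proves (9) for finitely supported laws.

Members of $\mathcal U$ are nondecreasing by (M). They are midpoint convex, since (CVX) and (LI) give $\delta_{(x+y)/2}\preceq\frac12(\delta_x+\delta_y)$. They are therefore convex and continuous. Approximating losses uniformly from above and below by simple ones extends (9) to $\mathcal P$. The closure properties follow from the definition of $\mathcal U$ and (T).

*Step 3: smoothness.* By Step 1, $\rho_i$ defines a time-consistent risk measure with $d=1$. Step 2 gives a nonconstant nondecreasing convex $\ell$ with $\ell(t+\rho_i(\xi))=\mathbb E[\ell(t+\xi)]$ for all $t,\xi$. After mollification we may assume that $\ell$ is smooth. Take $\xi=\pm\varepsilon$ with equal probabilities. Expansion at a point where $\ell'>0$ shows that $2\rho_i(\xi)/\varepsilon^2$ has a finite limit $\gamma_i\ge0$. Expansion at any $t$ then gives $\ell''=\gamma_i\ell'$, which identifies $\rho_i$.

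By (3) and (9), for every $f\in\mathcal U$ the function $y\mapsto f(\gamma^{-1}\log y)$ is concave on $\mathbb R^d_{++}$. Thus the convex function $f$ is touched from above by a smooth function at each point. It is therefore $C^1$, and the two tangent inequalities at $0$ give (10). ■

Whenever $\mathbf R$ is time consistent and satisfies Assumption 2, we fix this $\mathcal U$ and $\gamma$ and set

$$\mathcal U_w=\{f\in\mathcal U:f(0)=0,\ \nabla f(0)=w\},\qquad\mathcal B=\bigcup_{w\in\Delta}\mathcal U_w.$$

By (10), these convex sets are compact for locally uniform convergence, and $\mathcal U$ may be replaced by $\mathcal B$ in (9). Applying (10) to translates shows that *if $\partial_if$ vanishes at one point, it vanishes everywhere*, since a convex function bounded above on a line is constant on it.

For $w\in\mathbb R^d_+$ and a law $\mu$ with $\int e^{\gamma|x|}d\mu<\infty$, define

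$$m(w,\mu)=\min_{f\in\mathcal U_w}\mu f.$$

**Lemma 10** *Let $\mathbf R$ be time consistent and satisfy Assumption 2. Each $\mathcal U_w$ is nonempty, and $m(\cdot,\mu)$ is sublinear and continuous on $\mathbb R^d_+$. For $\mu\in\mathcal P$ we have $h(w,\mu)\le m(w,\mu)$, and:*

- **(a)** *$h(w,\mu)=\min\{\langle w,u\rangle+\mu f(\cdot-u):u\in\mathbb R^d,\ f\in\mathcal U_w\}$ for $w\in\mathbb R^d_{++}$;*
- **(b)** *$h(w,\mu_p)/p\to m(w,\mu)$ as $p\downarrow0$, uniformly in $w\in\Delta$.*

**Proof.** For $z\in\mathbf R(\mu)$ and $f\in\mathcal U_w$, (9) gives $\langle w,z-u\rangle\le f(z-u)\le\mu f(\cdot-u)$. This proves all the upper bounds on $h$.

Suppose that $0$ maximizes $\langle w,\cdot\rangle$ on $\mathbf R(\mu)$. Let $\mathcal B_0=\{f\in\mathcal B:\mu f=0\}$. If $w$ were outside the closed convex cone generated by $\{\nabla f(0):f\in\mathcal B_0\}$, there would be $y$ with $\langle w,y\rangle>0>\langle\nabla f(0),y\rangle$ on $\mathcal B_0$. By (10) and compactness, $f(ty)\le\mu f$ for all $f\in\mathcal B$ and small $t>0$. Then $ty\in\mathbf R(\mu)$, a contradiction. So some $f\in\mathcal U_w$ has $\mu f=0$. Taking $\mu=\delta_0$ shows that $\mathcal U_w\ne\emptyset$, and translation gives (a).

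The function $m(\cdot,\mu)$ is finite, sublinear and, by compactness, lower semicontinuous. Hence it is continuous, and it is the support function of

$$K=\{z:\langle\nabla f(0),z\rangle\le\mu f\ \text{ for all }f\in\mathcal B\}.$$

Given $\varepsilon>0$, choose a finite $Z\subseteq K$ whose support function is at least $m(\cdot,\mu)-\varepsilon$ on $\Delta$. For $z\in Z$, (10) gives $f(p(z-\varepsilon\mathbf 1))\le p\,\mu f-p\varepsilon+O(p^2)$ uniformly on $\mathcal B$. So $p(z-\varepsilon\mathbf 1)\in\mathbf R(\mu_p)$ for small $p$, which proves (b). ■

### 3.2 From the recursion to the field

Call $w$ *simple* if $\mathcal U_w$ has a pointwise least element. Equivalently, $m(w,\cdot)$ is affine on finitely supported laws. Indeed, if it is affine, a minimizer for the uniform law on a finite set is least at each point of that set, and compactness gives a function that is least everywhere.

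**Proposition 11** *Let $\mathbf R$ be time consistent and satisfy Assumption 2. If every $w\in\mathbb R^d_{++}$ is simple, then $\mathbf R=\mathbf R_V$ for a risk aversion field $V$.*

**Proof.** Let $f_w$ be the least element of $\mathcal U_w$. Then $f_w(x)=m(w,\delta_x)$ is sublinear in $w$, its gradient in $x$ lies in $\mathbb R^d_{++}$, and Lemma 10(a) becomes (6). We first prove (5).

Fix $\bar w\in\mathbb R^d_{++}$ and $r\ge1$. The constants $C$ below are uniform for weights near $\bar w$. By (10), $0\le f_w(x)-\langle w,x\rangle\le C|x|^2$ for $|x|\le r+2$. Convexity in each variable gives

$$|\nabla f_w(y)-w|\le C|y|,\qquad|f_w(x)-f_{w'}(x)-\langle w-w',x\rangle|\le C|w-w'||x|^2, \tag{11}$$

for $|y|\le1$ and $|x|\le r+2$. The first constant does not depend on $r$.

For small $y$, put $v=\nabla f_w(y)$ and $w'=\nabla f_v(-y)$. Minimality gives $T_yf_w\ge f_v$ and $T_{-y}f_v\ge f_{w'}$. Also $f_w(y)+f_v(-y)\ge\langle w-v,y\rangle\ge-C|y|^2$. Hence

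$$f_w(x)\ge f_w(y)+f_v(x-y)\ge f_{w'}(x)-C|y|^2. \tag{12}$$

Take $x$ of a fixed small length in the direction $w'-w$. Then (11) and (12) give $|w'-w|\le C|y|^2$. The two ends of (12) therefore differ by at most $C|y|^2$, and

$$0\le T_yf_w-f_{\nabla f_w(y)}\le C|y|^2\quad\text{on }\{|x|\le r+1\}.$$

Now set $w_0=\bar w$ and $w_{k+1}=\nabla f_{w_k}(y/n)$ for $k<n$. For $|y|$ small, independently of $n$ and $r$, these weights stay near $\bar w$. On $\{|x|\le r\}$,

$$T_yf_{\bar w}-f_{w_n}=\sum_{k<n}T_{(n-k-1)y/n}\big(T_{y/n}f_{w_k}-f_{w_{k+1}}\big)=O(1/n).$$

Passing to a convergent subsequence of the endpoints $w_n$ proves (5) at $\bar w$ for small $y$. Since $\bar w$ is arbitrary, the set of $y$ for which (5) holds at a given $w$ is open. It is also closed, so (5) holds everywhere.

The functions $\varepsilon^{-2}(f_w(\varepsilon x)-\varepsilon\langle w,x\rangle)$ are sublinear in $w$, convex in $x$, and locally bounded uniformly in $\varepsilon\le1$. Along a sequence $\varepsilon\to0$ they converge locally uniformly to some $b(w,x)$. By (5),

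$$\varepsilon^{-2}\big(f_w(y+\varepsilon x)-f_w(y)-\varepsilon\langle\nabla f_w(y),x\rangle\big)\longrightarrow b(\nabla f_w(y),x)$$

locally uniformly in $y$. As a distribution in $y$, the left side tends to half the second derivative of $f_w$ in the direction $x$. All second derivatives are thus continuous, so $f_w\in C^2$.

Put $V(w)=\nabla^2f_w(0)$. Then (5) gives $\nabla^2f_w=V(\nabla f_w)$, sublinearity gives (V1), and (10) gives (V2). By (6), $\mathbf R=\mathbf R_V$. ■

**Theorem 12** *For every $d\ge1$, the map $V\mapsto\mathbf R_V$ is a bijection from the risk aversion fields onto the recursive risk measures that satisfy Assumption 2.*

**Proof.** By Theorem 7 and Proposition 11, it remains to show that every $w\in\mathbb R^d_{++}$ is simple when $\mathbf R$ is recursive.

Let $\mu=\sum_jp_j\delta_{x_j}$ and $m_j=m(w,\delta_{x_j})$. We apply (4) to $\mu_p=\sum_jp_j(\delta_{x_j})_p$. By Lemma 10, there is $C\ge0$ such that any $z_j\in\mathbf R((\delta_{x_j})_p)$ satisfies

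$$z_j\le Cp\mathbf 1,\qquad\langle w,z_j\rangle\le pm_j.$$

Choose $K>0$ with $C\sum_iw_i-K\min_iw_i\le\min_jm_j$. Obtain $z_j'$ from $z_j$ by raising all coordinates below $-Kp$ to $-Kp$. Then $z'_j=O(p)$, and still $\langle w,z_j'\rangle\le pm_j$. For any $f\in\mathcal U_w$, (10) gives

$$h\Big(w,\sum_jp_j\delta_{z_j}\Big)\le\sum_jp_jf(z_j')\le p\sum_jp_jm_j+O(p^2),$$

uniformly in the choice of the $z_j$. By (4) and Lemma 10(b), $m(w,\mu)\le\sum_jp_jm_j$. The reverse inequality holds by definition, so $w$ is simple. ■

## 4 Link with robust multiobjective problems

### 4.1 Recursive robust counterparts

Robust counterparts satisfy a stronger form of convexity, in which each objective may be mixed in its own proportion:

$$h\Big(a+a',\frac{aL+a'L'}{a+a'}\Big)\le h(a,L)+h(a',L'). \tag{13}$$

Here $a,a'\in\mathbb R^d_+$ and $a+a'\in\mathbb R^d_{++}$. By continuity it suffices to check $a,a'\in\mathbb R^d_{++}$.

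**Lemma 13** *A time-consistent risk measure satisfying Assumption 2 has the form (2) if and only if (13) holds.*

**Proof.** Under (2), $h(w,L)$ is a supremum of linear functions of $(w,wL)$, which gives (13).

Conversely, (13) makes $H(w,Y)=h(w,Y/w)$ a continuous sublinear function on $\mathbb R^d_{++}\times L^\infty_d$. It is the pointwise maximum of its continuous linear minorants $\sum_i\ell_i(Y_i)-\langle\alpha,w\rangle$. For such a minorant, letting $w\to e_i$ gives $\ell_i(\xi)\le(\rho_i(t\xi)+\alpha_i)/t$ for all $t>0$. Hence $\alpha_i\ge0$ and $\ell_i(\xi)\le\operatorname{ess\,sup}\xi$. Moreover $\ell_i(1_{A_n})\to0$ when $\mathbb P(A_n)\to0$, by Proposition 9. Thus $\ell_i=\mathbb E_{\mathbb Q_i}$ for a probability measure $\mathbb Q_i\ll\mathbb P$. These pairs $(\mathbb Q,\alpha)$ give (2). ■

**Theorem 14** *Let $V$ be a risk aversion field. Then $\mathbf R_V$ has the form (2) if and only if*

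$$q_V(w,y)=\big\langle V(w)(y/w),\,y/w\big\rangle$$

*is convex on $\mathbb R^d_{++}\times\mathbb R^d$.*

**Proof.** Since $q_V$ is positively homogeneous, convexity is equivalent to subadditivity. Let $a,a'\in\mathbb R^d_{++}$ and $w=a+a'$, and consider the inequality

$$f_w\big((ax+a'x')/w\big)\le f_a(x)+f_{a'}(x'). \tag{14}$$

It follows from (13) by Theorem 7(b). It also implies (13): combine minimizers $u,u'$ in (6) into $(au+a'u')/w$. The second-order expansion of (14) at $0$ is the subadditivity of $q_V$.

Conversely, let $q_V$ be subadditive. Put $G(x,x')=f_a(x)+f_{a'}(x')$ and $B(x,x')=(ax+a'x')/w$. At a point where $\nabla G=B^\top y$, the two gradients are $b=ay/w$ and $b'=a'y/w$. The Hessian form of $G$ in the direction $(\xi,\xi')$ is then

$$q_V(b,b\xi)+q_V(b',b'\xi')\ge q_V(y,b\xi+b'\xi')=\langle V(y)B(\xi,\xi'),B(\xi,\xi')\rangle.$$

Since $\nabla G(0)=B^\top w$, Lemma 6 gives (14). ■

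For invertible fields all the conditions become linear in a potential.

**Corollary 15** *The positive definite fields for which $\mathbf R_V$ has the form (2) are exactly the fields $V=(\nabla^2\Phi)^{-1}$, where $\Phi\in C^2(\mathbb R^d_{++})$ and*

$$J(w)=\operatorname{diag}(w)\,\nabla^2\Phi(w)\operatorname{diag}(w)$$

*is positively homogeneous, concave, and at least $\operatorname{diag}(w)/\gamma$ for some $\gamma>0$.*

**Proof.** A positive definite field has a potential $\Phi$ by the proof of Lemma 5. Conversely, the local Legendre transform of $\Phi$ gives (V3). Homogeneity and (V2) translate directly. Moreover,

$$q_V(w,y)=\sup_\xi\{2\langle\xi,y\rangle-\langle J(w)\xi,\xi\rangle\},\qquad-\langle J(w)\xi,\xi\rangle=\inf_y\{q_V(w,y)-2\langle\xi,y\rangle\}.$$

So $q_V$ is convex exactly when $J$ is concave. This also gives the subadditivity in (V1), because $\langle V(w)x,x\rangle=q_V(w,wx)$. ■

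Penalties cannot be avoided. If $\alpha=0$ in (2), each $\rho_i$ is positively homogeneous. Under time consistency and Assumption 2, Proposition 9 then forces every $\mathbb Q_i$ to equal $\mathbb P$.

### 4.2 When time consistency implies the recursion

In this subsection $\mathbf R$ is time consistent and satisfies Assumption 2. Let $\mathcal P^*$ be the set of laws that are carried by the rational points of $\mathbb R^d$, charge each of them, and integrate $e^{\gamma|x|}$. Call $f\in\mathcal U_w$ *optimal for $\mu$* if $\mu f=m(w,\mu)$. A function that is optimal for every $\mu\in\mathcal P^*$ is least in $\mathcal U_w$. To see this, use $(1-t)\delta_x+t\mu$ with $x$ rational and let $t\to0$.

**Lemma 16** *Every extreme point $f$ of $\mathcal B$ is the least element of $\mathcal U_{\nabla f(0)}$.*

**Proof.** First we note that

$$m(\cdot,\nu)<m(\cdot,\mu)\text{ on }\Delta\quad\Longrightarrow\quad\nu g\le\mu g\ \text{ for all }g\in\mathcal B. \tag{15}$$

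For compactly supported laws, Lemma 10(b) gives $\nu_p\preceq\mu_p$ for small $p$, and (9) applies. For laws integrating $e^{\gamma|x|}$, condition on large balls. By (10), the integrals then converge uniformly on $\mathcal B$.

Fix $\mu\in\mathcal P^*$, and let $\mathcal O$ be the compact set of $g\in\mathcal B$ that are optimal for $\mu$. Suppose that some $g_0\in\mathcal B$ lies outside $\operatorname{cl}\operatorname{co}\mathcal O$. There is then a finite linear combination $\sigma$ of Dirac masses at rational points with $\sigma g_0>c>\max_{\mathcal O}\sigma g$. We may take $c=0$, because $n\,g(\mathbf 1/n)\to1$ uniformly on $\mathcal B$. We may also give $\sigma$ total mass zero, because $g(0)=0$.

For small $\varepsilon>0$, $\nu=\mu+\varepsilon\sigma$ is a law, and $m(\cdot,\nu)<m(\cdot,\mu)$ on $\Delta$. By (15), $\sigma g_0\le0$, a contradiction. So $\mathcal B=\operatorname{cl}\operatorname{co}\mathcal O$. By Milman's converse to the Krein–Milman theorem, every extreme point of $\mathcal B$ lies in $\mathcal O$. This holds for all $\mu\in\mathcal P^*$. ■

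**Theorem 17** *Let $\mathbf R$ be time consistent and satisfy Assumption 2. Suppose that either*

- **(a)** *$d\le2$, or*
- **(b)** *$\mathbf R$ has the form (2), and no $\rho_i$ is the expectation.*

*Then $\mathbf R=\mathbf R_V$ for a risk aversion field $V$. In particular, $\mathbf R$ is recursive.*

**Proof.** By Proposition 11, it suffices to show that each $w\in\Delta\cap\mathbb R^d_{++}$ is simple.

(a) The case $d=1$ follows from Lemma 16, so let $d=2$. The simple points form a closed subset $E$ of the segment $\Delta$. Suppose $w\notin E$, and let $\mu$ be finitely supported. An optimal $f\in\mathcal U_w$ is the barycenter of a probability measure on the closure of the extreme points of $\mathcal B$. By Lemma 16 and continuity of $m$, that closure consists of least elements. Hence

$$m(w,\mu)=\int_Em(a,\mu)\,\pi(da)$$

for a probability measure $\pi$ with mean $w$. Equality in Jensen's inequality makes $m(\cdot,\mu)$ affine on the convex hull of the support of $\pi$. This hull contains the nearest points $a,b\in E$ on either side of $w$. So $m(w,\mu)$ is a fixed convex combination of $m(a,\mu)$ and $m(b,\mu)$. It is therefore affine in $\mu$, contrary to $w\notin E$.

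(b) *Step 1: $\nabla f(-t\mathbf 1)\to0$ as $t\to\infty$, for every $f\in\mathcal U$.* The quantity $\langle\mathbf 1,\nabla f(-t\mathbf 1)\rangle$ decreases to some $\varepsilon\ge0$. Suppose $\varepsilon>0$. The functions $T_{-t\mathbf 1}f$ have a limit point $g\in\mathcal U_c$ with $c\ne0$ and $g(s\mathbf 1)=\varepsilon s$ for all $s$. Thus $h(c,s1_A\mathbf 1)\le\varepsilon s\,\mathbb P(A)$. Letting $s\to\infty$ gives $c_i\mathbb Q_i\le\varepsilon\mathbb P$ for all $(\mathbb Q,\alpha)\in\mathcal A$. For an index with $c_i>0$ we obtain $\rho_i(s1_A)/s\le\varepsilon\mathbb P(A)/c_i$. But $\gamma_i>0$, so the left side tends to $1$ for every nonnull $A$. This is a contradiction when $\mathbb P(A)$ is small.

*Step 2: summands of an optimal function.* Let $L$ have law $\mu\in\mathcal P^*$, and let $f\in\mathcal U_w$ be optimal for $\mu$. Suppose $f=g+g'$ with $g\in\mathcal U_a$ and $g'\in\mathcal U_{a'}$. We claim that

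$$\partial_ig=(a_i/w_i)\,\partial_if\qquad(i=1,\dots,d). \tag{16}$$

If $a_i=0$ or $a'_i=0$, the corresponding partial derivative vanishes everywhere and (16) holds. Assume both are positive. By Lemma 10(b), inequality (13) holds with $m$ in place of $h$. By truncation it holds for bounded perturbations of $L$. Thus, for rational $x$ and $\zeta=1_{\{L=x\}}e_i$,

$$\mu f\le\mathbb E[g(L+t\zeta/a_i)]+\mathbb E[g'(L-t\zeta/a'_i)]\qquad(t\in\mathbb R),$$

with equality at $t=0$. Differentiation gives $\partial_ig(x)/a_i=\partial_ig'(x)/a_i'$, and (16) follows by continuity. Applying (16) to the average of two optimal functions shows that the optimal $f\in\mathcal U_w$ is unique.

*Step 3: only finitely many functions can be optimal.* Join $i$ and $l$ if the distribution $\partial_i\partial_lf$ is nonzero, and let $I$ range over the connected components. Then $f=\sum_If^I$, where $f^I(0)=0$ and $f^I$ depends only on the coordinates in $I$. Translate the coordinates outside $I$ by $-t$. By Step 1 and (10), the translates converge to $f^I$, so $f^I\in\mathcal U$.

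In (16), symmetry of second derivatives makes $a_i/w_i$ constant on each component. Any summand of $f^I$ in $\mathcal U$ that vanishes at $0$ is also a summand of $f$, and is therefore a multiple of $f^I$. So the normalization of $f^I$ is an extreme point of $\mathcal B$. By Lemma 16, $f^I$ is the least element of $\mathcal U_{w1_I}$. Hence $f$ is determined by $w$ and a partition of $\{1,\dots,d\}$.

Along a segment in $\mathcal P^*$, the sets on which these finitely many functions are optimal are closed, disjoint by uniqueness, and cover the segment. Only one can be nonempty. Thus a single $f$ is optimal for all $\mu\in\mathcal P^*$, and $w$ is simple. ■

## 5 Illustrative examples

### 5.1 Different but coupled probability measures

Let $\tau\in\mathbb R^d_{++}$ and $b_1,\dots,b_n\in\mathbb R^d_+\setminus\{0\}$. Put

$$\Phi(w)=\sum_i\tau_iw_i\log w_i+\sum_{k,i}b_{ki}w_i\log\frac{w_i}{\langle b_k,w\rangle}.$$

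Then

$$J(w)=\operatorname{diag}(\tau w)+\sum_k\Big(\operatorname{diag}(b_kw)-\frac{(b_kw)(b_kw)^\top}{\langle b_k,w\rangle}\Big)$$

is positively homogeneous, concave and at least $\operatorname{diag}(\tau w)$, so Corollary 15 applies. Fenchel's inequality turns (6) into

$$h(w,L)=\max_{\mathbb E[Z]=w}\big\{\mathbb E\langle Z,L\rangle-\mathbb E[\Phi(Z)]+\Phi(w)\big\}.$$

Here $Z$ takes values in a compact subset of $\mathbb R^d_{++}$, and equality holds at $Z=\nabla f_w(L-u)$ for an optimal $u$.

Write $Z_i=w_i\,d\mathbb Q_i/d\mathbb P$, and let $D$ denote relative entropy. Then

$$\mathbb E[\Phi(Z)]-\Phi(w)=\sum_i\tau_iw_iD(\mathbb Q_i\|\mathbb P)+\sum_k\min_{\mathbb S}\sum_ib_{ki}w_iD(\mathbb Q_i\|\mathbb S),$$

with each minimum attained at the corresponding weighted mixture of the $\mathbb Q_i$. So $\mathbf R_V$ is the robust counterpart (2) with penalties

$$\alpha_i=\tau_iD(\mathbb Q_i\|\mathbb P)+\sum_kb_{ki}D(\mathbb Q_i\|\mathbb S_k).$$

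The $\mathbb Q_i$ and $\mathbb S_k$ range over all probability measures with densities bounded away from $0$ and $\infty$. Each objective pays for its distance from the reference model and for its disagreement with freely chosen consensus models. Every such network of penalties gives a recursive risk measure.

For $\tau=\mathbf 1$, $n=1$ and $b_1=\kappa\mathbf 1$, put $\theta=1/(1+\kappa)$. For positive $w\in\Delta$,

$$V(w)=\theta\operatorname{diag}(w)+(1-\theta)ww^\top,\qquad f_w(x)=\Big(\sum_iw_ie^{\theta x_i}\Big)^{1/\theta}-1.$$

As $\theta\to1$ we recover componentwise entropic risk. As $\theta\to0$ we obtain the rank-one field of entropic risk for weighted sums, which uses a single probability measure.

### 5.2 Recursive risk measures that are not robust counterparts

Let $d=2$. Take a continuous $\phi\ge0$ on $[0,1]$ such that $\phi(0)=\phi(1)=0$ and $\phi(p)+p^2$ is convex. Define $V$ by positive homogeneity and

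$$\langle V(p,1-p)x,x\rangle=(px_1+(1-p)x_2)^2+\phi(p)(x_1-x_2)^2.$$

This is convex in $p$, which gives (V1). The bound $\phi(p)\le p(1-p)$ gives (V2). For (V3), take $f(x)=e^{x_2+g(x_1-x_2)}-1$ with $g''=\phi(g')$, $g(0)=0$ and $g'(0)=p$. Distinct functions $\phi$ therefore give distinct recursive risk measures.

If $q_V$ is convex, the kernel of $q_V(w,\cdot)$ does not depend on $w$, because a convex function that is constant on a line is constant on all parallel lines in its open domain. For $\phi(p)=\max\{p(\frac12-p),0\}$, the rank of $V$ is two for $p<\frac12$ and one for $p\ge\frac12$. By Theorem 14, this $\mathbf R_V$ has no representation (2).

### 5.3 Time consistency without the recursion

In dimension two, let $V'(w)=\operatorname{diag}(w_1^2/(w_1+w_2),\,0)$. This is a risk aversion field with $q_{V'}=y_1^2/(w_1+w_2)$ convex. Its functions are $g_w(x_1)+w_2x_2$, where

$$g_w''=\frac{(g_w')^2}{g_w'+w_2},\qquad g_w(0)=0,\qquad g_w'(0)=w_1.$$

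The support function of $\mathbf R_{V'}$ is therefore $k(w_1,w_2,L_1)+w_2\mathbb E[L_2]$, where $k$ is the support function at the loss $(L_1,0)$. The function $k$ is nonincreasing in $w_2$, and it vanishes if $w_1=0$ or $L_1=0$.

In dimension three, define

$$\mathbf R(\mathbf X)=\{z:(z_1,z_3)\in\mathbf R_{V'}(X_1,X_3),\ (z_2,z_3)\in\mathbf R_{V'}(X_2,X_3)\}.$$

The two constraints have a common interior point, so

$$h(w,L)=w_3\mathbb E[L_3]+\min_{s,t\ge0,\ s+t=w_3}\{k(w_1,s,L_1)+k(w_2,t,L_2)\}.$$

This inherits (13), and hence (CVX). The other axioms are immediate. Setting $w_2=0$ or $w_1=0$ recovers the two support functions of $\mathbf R_{V'}$. Thus Assumption 2 holds, and the order of $\mathbf R$ is the conjunction of two time-consistent orders. By Lemma 13, $\mathbf R$ is a time-consistent robust counterpart. Its third objective is risk neutral.

The number $c(s)=g_{(1,s)}(1)$ is strictly decreasing in $s$, by comparison of the differential equations. Theorem 7(b) and Lemma 10(b) give $m(\mathbf 1,\delta_{e_1})=m(\mathbf 1,\delta_{e_2})=c(1)$. In any split $s+t=1$, one term is at most $\frac12$. Hence

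$$m\big(\mathbf 1,\tfrac12\delta_{e_1}+\tfrac12\delta_{e_2}\big)\ge\tfrac12\big(c(\tfrac12)+c(1)\big)>c(1).$$

So $\mathbf 1$ is not simple, and by the proof of Theorem 12, $\mathbf R$ is not recursive. Neither the bound on $d$ in Theorem 17(a) nor the exclusion of risk neutrality in Theorem 17(b) can be dropped.
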